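# A rate-optimal stratification of time for indefinite-horizon treatment regimes in time-homogeneous semi-Markov models

Claude

*Autonomous unpublished manuscript*

**Abstract**

We determine how many strata of cumulative time a dynamic treatment regime needs when patients may have arbitrarily many visits. We assume that the summarized history and the visit lengths form a time-homogeneous semi-Markov decision process with finitely many treatments and a positive minimum visit length. A stratified regime uses one decision rule, possibly randomized, in each of $W$ strata. We prove that its worst-case loss in mean survival time truncated at $\tau$ is of exact order $\tau/W$. The constants are universal: they do not involve the number of visits, the history space, or any smoothness or mixing property. The rate is attained by random cut points that can be drawn without knowing the model. Averaged over this draw, stratified regimes also reproduce the survival curve of any given regime with integrated error of order $\tau/W$. Deterministic rules suffice when the histories have densities with respect to a nonatomic measure. The constant in the sharp upper bound is very large, so we also prove the explicit bound $7\tau/(4\sqrt W)$ for equal strata and deterministic rules. The results concern approximation in a given model, true or fitted, and do not bound sampling error.

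*Some keywords:* Dynamic Treatment Regimes, Indefinite Horizon, Survival Analysis, Reinforcement Learning, Semi-Markov Decision Processes, Piecewise Stationary Policies

## 1 Introduction

In this paper, we show that the number of decision rules needed for a nearly optimal dynamic treatment regime (DTR) does not grow with the number of visits, provided that the visit process is Markov and time-homogeneous. To lose at most a fraction $\varepsilon$ of the study length, order $1/\varepsilon$ rules are sufficient and, in the worst case, necessary. Each rule may be randomized and is used on one interval of cumulative time. The intervals are the same for all patients and all histories.

The construction starts from an arbitrary regime and records how a population moves through it. Most of this movement can be reproduced by holding a rule fixed for a long stretch. What remains is a smaller copy of the same problem on a shorter time scale. We show that the expected number of rule changes halves from each scale to the next, so the total stays bounded.

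For censored survival outcomes, Goldberg and Kosorok (2012) and Cho et al. (2023) estimate DTRs by backwards recursion with one model per visit. However, chronic diseases can generate very many visits. She, Egberg and Kosorok (2025) therefore summarize the history, pool visits, and fit survival forests within strata of cumulative time. They study one and two strata and ask what further strata would gain. Behind this is a question that any tree-based regime faces, since a tree sees the clock only through finitely many splits: how finely must time be divided? The optimal treatment depends on the time remaining, and a visit-by-visit argument allows a loss of order $\tau/W$ at every visit. Section 4 shows that such losses can really accumulate.

In dynamic programming, the classical results on holding a rule fixed are turnpike theorems (Shapiro, 1968; Lewis and Paul, 2019) and the existence of piecewise constant optimal policies in continuous time (Miller, 1968). These results require finitely many states, and their conclusions depend on the model. For the probability of reaching a target by a deadline, Chatterjee and Ibsen-Jensen (2012) show that the memory needed grows with the number of states.

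More recently, stationary policies have been central to horizon-free reinforcement learning. Li, Wang and Yang (2021) compare one stationary policy with the optimum, up to a factor exponential in the number of states. Zhang, Ji and Du (2022) obtain a much better factor for the count of visits to one state-action pair. Neither comparison gives a vanishing loss.

The closest earlier idea that does not depend on the state space is maturity randomization (Carr, 1998; Bouchard, El Karoui and Touzi, 2005). It replaces $\tau$ by a sum of $W$ exponential variables and leads to $W$ stationary problems. However, this sum has standard deviation $\tau/\sqrt W$, and the resulting bound is of that order.

To our knowledge, the sharp rate has not been obtained before, even for ordinary finite-horizon Markov decision processes. We borrow the random clock from maturity randomization and the passage from occupation measures to memoryless rules from Derman and Strauch (1966). Writing a measure as a simple part plus a residual recalls Nummelin (1978), and visiting finer levels with decreasing probability recalls Rhee and Glynn (2015). The new step is Lemma 1, which represents a slowly varying occupation measure exactly by a random sequence of rules that rarely changes.

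## 2 Methods

### 2.1 Data Notation and Assumptions

At visit $k$, a patient has a summarized history $H_k$ in a standard Borel space $\mathcal H$ and receives a treatment $A_k$ from a finite set $\mathcal A$. The visit starts at cumulative time $B_k$, with $B_1=0$, and has uncensored length $X_k=B_{k+1}-B_k$. It ends with the next visit or with failure, written $H_{k+1}=\dagger$. The failure time is $T\le\infty$ and the study length is $\tau$. We keep the clock $B_k$ separate from $H_k$.

**Assumption 1 (Time-homogeneous Markov visits).** Given the past and $(H_k,A_k)=(h,a)$, the pair $(X_k,H_{k+1})$ has a law $P(\cdot\mid h,a)$ depending only on $(h,a)$.

**Assumption 2 (Minimum visit length).** There is $x_0>0$ with $X_k\ge x_0$ almost surely.

No bound below depends on $x_0$. A *model* consists of $P$, the law of $H_1$, and a measurable quality weight $r:\mathcal H\times\mathcal A\to[0,1]$. Put $R(b)=r(H_k,A_k)$ for $B_k\le b<B_{k+1}$, and $R(b)=0$ after failure. A *regime* $\pi$ may use the whole past, the exact clock, and randomization. Its survival curve and value are

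$$S^\pi(b)=\Pr{}^\pi(T>b),\qquad \mathcal V(\pi)=E^\pi\int_0^\tau R(b)\,db .$$

For $r\equiv1$, the value is the truncated mean survival time $E^\pi(T\wedge\tau)$. The optimal value $\mathcal V^*$ is attained, by backwards recursion over at most $\lceil\tau/x_0\rceil$ visits.

A *rule* is a probability kernel $q(a\mid h)$. A *regime with $W$ strata* has cut points $0=b_0<b_1<\dots<b_W=\tau$ and rules $q_1,\dots,q_W$. When $B_k\in[b_{l-1},b_l)$, it draws $A_k$ afresh from $q_l(\cdot\mid H_k)$. It has no other clock and no memory.

### 2.2 Method Overview

Let $N$ be a Poisson process of rate $\rho$ and let $U$ be a random integer, independent of each other and of the patient. We say that time $b\ge0$ lies in *period* $U+N(b)$. Thus the patient enters in period $U$, and a period may contain any number of visits.

Call the start of a visit, or the failure, an *event*, and mark it with the summary or with $\dagger$. The *flow* $f_t$ in period $t\in\mathbb Z$ is the expectation of the following counting measure on $\{0,1,\dots\}\times(\mathcal H\cup\{\dagger\})\times\mathcal A$.

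- Each visit starting in period $t$ contributes the point $(0,H_k,A_k)$.
- A failure in period $t$ contributes $(0,\dagger)$.
- If period $t$ has no event, and the next event falls in period $t+i$ with mark $h$, the contribution is $(i,h)$.

The last two kinds of point carry a fixed dummy treatment. The third kind includes patients who have not yet entered.

We define two kernels, $P_0$ for staying in the period and $P_1$ for leaving it. From $(0,h,a)$ with $h\ne\dagger$, draw $(X,H')\sim P(\cdot\mid h,a)$ and then $J\sim\text{Poisson}(\rho X)$. The kernel $P_0$ leads to $(0,H')$ on $\{J=0\}$, and $P_1$ leads to $(J-1,H')$ on $\{J\ge1\}$. From $(i,h)$ with $i\ge1$, the kernel $P_1$ leads to $(i-1,h)$ and $P_0$ vanishes. Both vanish at $(0,\dagger)$. With $\bar f$ denoting $f$ summed over treatments, set

$$\operatorname{In}f=\bar f-fP_0,\qquad \operatorname{Out}f=fP_1 .$$

The flows of any regime satisfy $\operatorname{In}f_t=\operatorname{Out}f_{t-1}$, since both sides describe the first event in or after period $t$. This remains true if the regime also uses the current period. Every visit contains a jump of $N$ with conditional probability at least $1-e^{-\rho x_0}$, so the masses of the $f_t$ are bounded in $t$.

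For a rule $q$ and a finite measure $m$, let $F_qm$ be the measure with marginal $\sum_{i\ge0}m(qP_0)^i$ and treatments drawn from $q$. The series converges because $P_0$ has mass at most $e^{-\rho x_0}$. The *rule of $f$* is the conditional law of the treatment given $(0,h)$ under $f$. Solving $\bar f=m+\bar f\,qP_0$ gives the two facts that we need.

- **(F1)** The maps $F_q$ and $\operatorname{Out}$ are bounded, linear and positive. Also $\operatorname{In}F_qm=m$, and $\operatorname{Out}F_q$ does not increase the total variation norm $\|\cdot\|$.
- **(F2)** If $f\ge0$ is finite and $q$ is its rule, then $f=F_q\operatorname{In}f$.

Algorithm 1 uses universal constants $p$, $\omega$ and $D$, which are fixed in the supplement. It also uses lag distributions $\varphi_j$ on the integers in $[1,\omega D/\kappa_j]$, given by Proposition 1 there. These spread their mass over many scales, roughly in proportion to $1/u$.

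> **Algorithm 1: Stratifying a given regime $\pi$**
>
> **Step 1: Smooth the flow.** Set $\rho=W^2/\tau$, $\kappa_1=p/W$ and $\Pr(U=u)\propto\operatorname{sech}\{\kappa_1u/(2D)\}$. Let $f^{(1)}$ be the flow of $\pi$, and put $s^{(1)}_t=\kappa_1\operatorname{Out}f^{(1)}_{t-1}$.
>
> **Step 2: Remove the part produced by held rules.** While $\kappa_j\le p$, write $F_c$ for $F_q$ with $q$ the rule of $f^{(j)}_c$, and set
> $$\kappa_{j+1}=\frac{\kappa_j}{2p},\qquad s^{(j+1)}_t=s^{(j)}_t+(\kappa_{j+1}-\kappa_j)\operatorname{Out}f^{(j)}_{t-1},$$
> $$g_t=\sum_{c\in\mathbb Z}\sum_{n\ge0}(1-\kappa_{j+1})^n\varphi_j(t-n-c)\,F_c(\operatorname{Out}F_c)^ns^{(j+1)}_{t-n},$$
> $$f^{(j+1)}=\{f^{(j)}-(1-p)g\}/p .$$
>
> **Step 3: Assign a rule $q_t$ to every period.** Start a level-1 block at each period independently with probability $\kappa_1$. Treat a level-$j$ block as follows.
> - If $\kappa_j>p$, use the rule of $f^{(j)}_t$ in each of its periods $t$.
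> - Otherwise, divide it into pieces, starting a new piece at each later period with probability $(\kappa_{j+1}-\kappa_j)/(1-\kappa_j)$. With probability $1-p$, a piece starting at $u$ holds the rule of $f^{(j)}_{u-\xi}$ throughout, where $\xi\sim\varphi_j$. With probability $p$, it becomes a level-$(j+1)$ block.
>
> **Step 4: Return to calendar time.** Draw $U$ and $N$ once, for the whole population. The regime $\tilde\pi$ uses $q_{U+N(b)}$ at a visit starting at time $b$.

All draws are independent. The cut points are the boundaries created in Step 3, so their law involves neither the model nor $\pi$. The main difficulty is to prove that every residual $f^{(j)}$ is nonnegative.

## 3 Theoretical Properties

### 3.1 Approximation of the survival curve

Write $\nabla x_t=x_t-x_{t-1}$, and let $|x|$ be the variation measure of a signed measure $x$. Inequalities between measures hold on every measurable set. The constant $M\ge1$ below is also universal.

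**Definition 1 (Regular system).** A sequence of nonnegative measures $(x_t)_{t\in\mathbb Z}$ is *$\lambda$-smooth* if $|\nabla x_t|\le\lambda x_t$ and $|\nabla^2x_t|\le M\lambda^2x_t$ for all $t$. A pair $(f,s)$ is *regular at rate* $\kappa\in(0,1/2]$ if both sequences have bounded masses, both are $(\kappa/D)$-smooth, and

$$\operatorname{In}f_t=s_t+(1-\kappa)\operatorname{Out}f_{t-1},\qquad s_t\le4\kappa\operatorname{Out}f_{t-1}. \tag{1}$$

One may think of a population that loses a fraction $\kappa$ of its members in each period and gains the entrants $s_t$.

**Definition 2 (Realization and cost).** A *schedule started at $u$* is a random sequence of rules $(q_t)_{t\ge u}$ together with a random set of *cuts*. This set contains $u$ and every $t$ with $q_t\ne q_{t-1}$. Put

$$\mathcal K_{u,t}=E\big[F_{q_t}\operatorname{Out}F_{q_{t-1}}\cdots\operatorname{Out}F_{q_u}\big].$$

A family of schedules, one for each $u$, *realizes* $(f,s)$ at rate $\kappa$ if $f_t=\sum_{u\le t}(1-\kappa)^{t-u}\mathcal K_{u,t}s_u$ for all $t$. We require the law of the cuts relative to $u$ to be the same for all $u$. The *cost* is $\sum_{n\ge0}(1-\kappa)^n\Pr(u+n\text{ is a cut})$.

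**Lemma 1 (Exact realization at bounded cost).** Suppose that Assumptions 1–2 hold. Every system that is regular at rate $\kappa$ has a realization of cost at most $1/p$. The law of its cuts depends only on $\kappa$.

**Theorem 1 (Every regime can be imitated with few strata).** There is a universal constant $C$ such that the following holds under Assumptions 1–2, for every regime $\pi$ and integer $W\ge1$. Algorithm 1 is well defined, the expected number of cut points in $(0,\tau)$ is at most $W$, and

$$\int_0^\tau\big|E\,S^{\tilde\pi}(b)-S^\pi(b)\big|\,db\le\frac{C\tau}{W},\qquad \big|E\,\mathcal V(\tilde\pi)-\mathcal V(\pi)\big|\le\frac{C\tau}{W}.$$

The expectations are over the draws of the algorithm. The same $\tilde\pi$ works for every quality weight $r$.

### 3.2 The sharp rate for the value function

**Theorem 2 (Upper bound).** There is a universal constant $C$ with the following property. For each $\tau$ and $W$, there is a random partition of $[0,\tau)$ into at most $W$ strata whose law does not depend on the model. In every model satisfying Assumptions 1–2, rules can be assigned to these strata so that

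$$E\{\mathcal V^*-\mathcal V(\tilde\pi)\}\le C\tau/W .$$

In particular, some fixed regime with at most $W$ strata loses at most $C\tau/W$.

**Theorem 3 (Lower bound).** For each $\tau$ and $W$, there is a model satisfying Assumptions 1–2, with finite $\mathcal H$, two treatments and $r\equiv1$, in which every regime $\pi$ with at most $W$ strata has

$$\mathcal V^*-\mathcal V(\pi)\ge\tau/(128W).$$

Thus choosing the cut points with full knowledge of the model improves the worst case by at most a constant factor.

Taking $X_k\equiv1$ in Theorem 2 gives a statement about ordinary dynamic programming. Consider any time-homogeneous Markov decision process with horizon $\tau$, finitely many actions and rewards in $[0,1]$. From each initial law, some policy that changes its randomized rule fewer than $W$ times is within $C\tau/W$ of the optimum.

Randomized rules can be removed under a density condition of the kind used for forests with continuous covariates.

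**Corollary 1 (Deterministic rules).** Suppose that Assumptions 1–2 hold. Suppose also that the law of $H_1$ and all laws of the next summary, restricted to $\mathcal H$, are absolutely continuous with respect to one nonatomic probability $\mu$. Then some regime with at most $W$ strata and deterministic rules loses at most $C\tau/W$, for a universal $C$.

Our last result has a slower rate, but it has a small constant and applies to any strata.

**Theorem 4 (Prespecified strata).** Suppose that Assumptions 1–2 hold, and fix strata of lengths $\delta_1,\dots,\delta_W$. There are deterministic rules on these strata whose regime $\pi$ satisfies

$$\mathcal V^*-\mathcal V(\pi)\le\frac74\Big(\sum_{l=1}^W\delta_l^2\Big)^{1/2}.$$

For equal strata, the bound is $7\tau/(4\sqrt W)$.

These results also apply to a fitted model that satisfies Assumptions 1–2. If $\hat{\mathcal V}$ is its value function and $\hat\pi$ is the regime that Theorem 2 provides for it, then adding and subtracting $\hat{\mathcal V}$ gives

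$$\mathcal V^*-\mathcal V(\hat\pi)\le C\tau/W+2\sup_\pi|\hat{\mathcal V}(\pi)-\mathcal V(\pi)| .$$

Sampling error and censoring enter only through the last term. All proofs are in the supplement.

## 4 Example of Compounding Error

A natural way to stratify is to use, throughout each stratum, the rule that is optimal at its midpoint. This can fail for every $W$.

Take equal strata of length $\delta=\tau/W$, no failure, and a patient who may wait or start therapy. Waiting is a visit of length $\delta/6$ and quality $1/3$, after which the same choice is offered again. Therapy repeats forever a cycle of three visits, each of length $\delta/3$, with qualities $1,0,1$. Starting at baseline gives value $2\tau/3$.

At a midpoint, the remaining time is $i\delta+\delta/2$ for an integer $i$. Starting at once earns $2i\delta/3+\delta/3$. Waiting once and then starting earns $\delta/18$ more. So the optimal rule at every midpoint is to wait. The midpoint regime therefore never starts therapy, has value $\tau/3$, and loses at least $\tau/3$.

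## 5 Discussion

We have shown that, for time-homogeneous Markov visits, dividing time into $W$ strata costs order $\tau/W$ in the worst case, however many visits there are. This supports the aim of She, Egberg and Kosorok (2025) of replacing one model per visit by a few pooled models. It does not show that their forest algorithm attains the rate, and Section 4 shows that the choice of rules matters.

The constant in Theorems 1–2 is far too large for planning a study, and we report no simulations. Theorem 4 is the usable guarantee for moderate $W$. For equal strata, our results place the worst-case loss between orders $\tau/W$ and $\tau/\sqrt W$, and we do not know its exact order.

The proofs do not use the fact that $X_k$ is a time, so they also apply to one positive accumulating quantity such as dose or cost. Stratifying several such quantities at once remains open.

---

# Supplementary Material

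## Proof of Lemma 1

We use three propositions. The first constructs the lag distribution, the second bounds the error made by holding a rule, and the third shows that the residual is again regular. Note that $\lambda$-smoothness is preserved by shifts, sums and positive linear maps.

**Proposition 1.** For every $\eta>0$ there are $\Gamma,w_0\ge1$ with the following property. For each real $w\ge w_0$, there is a probability $\varphi$ on the integers in $[1,w]$ such that

$$\sum_u|\nabla^j\varphi(u)|\le\Gamma w^{-j}\quad(j=1,2,3),\qquad \sum_u|\nabla\{u\varphi(u)\}|\le\eta .$$

*Proof of Proposition 1.* This is a logarithmic cutoff. Choose a smooth probability density $\chi$, compactly supported in $(-\infty,0)$, with $\int|\chi'|\le\eta/2$. Such a density is obtained by stretching a fixed one. Then $\chi_1(x)=\chi(\log x)/x$ is a smooth density compactly supported in $(0,1)$.

Put $\varphi(u)=\chi_1(u/w)/Z$, where $Z$ is the normalizing sum. For large $w$ we have $Z\ge w/2$. Hence $\sum|\nabla^j\varphi|\le2w^{-j}\int|\chi_1^{(j)}|$. Moreover, $u\varphi(u)=(w/Z)\chi\{\log(u/w)\}$ has variation at most $\eta$. $\Box$

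Let $(f,s)$ be regular at rate $\kappa\le p$. Put $\lambda=\kappa/D$, $w=\omega/\lambda$ and $\kappa^+=\kappa/(2p)$, and take $\varphi$ from Proposition 1. Write $F_c$ for $F_q$ with $q$ the rule of $f_c$, and define

$$L_{c,n}=F_c(\operatorname{Out}F_c)^n,\qquad \gamma(n)=\kappa^+(1-\kappa^+)^n,$$

$$s^+_t=s_t+(\kappa^+-\kappa)\operatorname{Out}f_{t-1},\qquad v_t=s_t^+/\kappa^+ .$$

The sequence in Step 2 of the algorithm is then

$$g_t=\sum_{c\in\mathbb Z}\sum_{n\ge0}\gamma(n)\varphi(t-n-c)L_{c,n}v_{t-n}. \tag{2}$$

**Proposition 2.** There is an absolute constant $C_0\ge1$ with the following property. Let $\eta>0$, $M\ge1$, $0<p\le1/28$, $0<\omega\le1$ and $D\ge\max(\Gamma\omega^{-4},w_0/\omega)$ be arbitrary. Then $e=f-g$ satisfies

$$|e_t|\le C_0\omega f_t,\qquad |\nabla e_t|\le C_0(\eta+\Gamma M\omega)\lambda f_t,\qquad |\nabla^2e_t|\le C_0(\Gamma/\omega+M)\lambda^2f_t .$$

*Proof of Proposition 2.* Here $C$ denotes absolute constants that do not depend on any of the listed parameters. We have $w\ge w_0$ and $\lambda\le\min(\kappa,\omega)$.

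*Holding one rule.* Put $m_t=\operatorname{In}f_t$ and $y_t=\operatorname{Out}f_{t-1}$. By (1) and the smoothness of $y$,

$$|m_c-y_c|\le4\kappa m_c,\qquad |y_{c+1}-y_c|\le2\lambda m_c .$$

By (F2), $F_cm_c=f_c$ and $\operatorname{Out}F_cm_c=y_{c+1}$. Hence $|\operatorname{Out}F_cm_c-m_c|\le6\kappa m_c$. Iterating and using positivity gives

$$L_{c,n}m_c\le e^{6\kappa n}f_c,\qquad |L_{c,n}m_c-f_c|\le6\kappa n\,e^{6\kappa n}f_c. \tag{3}$$

The sequence $v$ is $\lambda$-smooth, and $v_c=\{m_c-(1-\kappa^+)y_c\}/\kappa^+$. Define its companion $v_c^\circ=\{m_c-(1-\kappa^+)y_{c+1}\}/\kappa^+$. Then

$$|v^\circ_c-m_c|\le12p\,m_c,\qquad |v_c-v_c^\circ|\le(4p/D)m_c\le\omega^2m_c,\qquad v_c\le2m_c. \tag{4}$$

The series $\sum_n\gamma(n)L_{c,n}v_c^\circ$ telescopes to $F_cm_c=f_c$. Thus $\Delta_{c,n}=L_{c,n}v_c^\circ-f_c$ satisfies

$$\sum_n\gamma(n)\Delta_{c,n}=0,\qquad |\Delta_{c,n}|\le(1+\kappa^+n)e^{6\kappa n}f_c. \tag{5}$$

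*Decomposition.* Let $z_c(u)=v_{c+u}-v_c^\circ$ and $\psi_c(u)=\varphi(u)z_c(u)$. By (2) and the identity in (5),

$$\begin{aligned}
g_t-f_t={}&\sum_{n,u}\gamma(n)\varphi(u)\,(f_{t-n-u}-f_t) &&\text{(A)}\\
&+\sum_{c,n}\gamma(n)\{\varphi(t-n-c)-\varphi(t-c)\}\Delta_{c,n} &&\text{(B)}\\
&+\sum_{c,n}\gamma(n)L_{c,n}\psi_c(t-n-c). &&\text{(C)}
\end{aligned}$$

We bound the differences in $t$ of order $j=0,1,2$. In (B) and (C), we hold $c$ fixed when differencing. This is why no regularity of $L_{c,n}$ in $c$ is needed.

Only indices $t-n-w-2\le c\le t$ contribute. For these, $f_c\le(1+\lambda)^{t-c}f_t\le Ce^{\kappa n}f_t$. Since $7\kappa\le\kappa^+/2$, all sums over $n$ are controlled by

$$\sum_n\gamma(n)(1+\kappa^+n)^2e^{7\kappa n}\le C .$$

*Term (A).* For $d=n+u$, smoothness gives

$$|f_{t-d}-f_t|\le\lambda d\,e^{\lambda d}f_t,\qquad |\nabla f_{t-d}-\nabla f_t|\le M\lambda^2d\,e^{\lambda d}f_t,$$

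and $|\nabla^2f_{t-d}-\nabla^2f_t|\le2M\lambda^2e^{\lambda d}f_t$. Also $\lambda d\le\omega(1+\kappa^+n)$ and $e^{\lambda d}\le Ce^{\kappa n}$. So the three differences of (A) are bounded by $C\omega f_t$, $CM\omega\lambda f_t$ and $CM\lambda^2f_t$.

*Term (B).* Proposition 1 gives $\sum_u|\nabla^j\varphi(u-n)-\nabla^j\varphi(u)|\le n\Gamma w^{-j-1}$. By (5), the $j$th difference of (B) is at most

$$\frac{C\Gamma}{\kappa^+w^{j+1}}f_t\le\frac{C\Gamma}{D\omega^3}\lambda^jf_t\le C\omega\lambda^jf_t .$$

*Term (C).* For $|u|\le w+2$, smoothness and (4) give $v_{c+u}\le Cm_c$. Therefore

$$|z_c(u)|\le C\omega m_c,\qquad |\nabla z_c(u)|\le C\lambda m_c,\qquad |\nabla^2z_c(u)|\le CM\lambda^2m_c .$$

The product rule for differences gives $|\nabla^j\psi_c(u)|\le\beta_j(u)m_c$ for $j=0,2$, where the numbers $\beta_j(u)$ do not depend on $c$ and

$$\sum_u\beta_0(u)\le C\omega,\qquad \sum_u\beta_2(u)\le C\Big(\frac{\Gamma\omega}{w^2}+\frac{\Gamma\lambda}{w}+M\lambda^2\Big)\le C\Big(\frac\Gamma\omega+M\Big)\lambda^2 .$$

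For $j=1$ we need a small constant, and we obtain it by separating the linear part of $z_c$. Let $\tilde z_c(u)=z_c(u)-u\nabla v_c$. Then $|\nabla\tilde z_c(u)|\le CM\omega\lambda m_c$, and (4) gives $|\tilde z_c(u)|\le CM\omega^2m_c$. Now

$$\psi_c(u)=u\varphi(u)\nabla v_c+\varphi(u)\tilde z_c(u),\qquad |\nabla v_c|\le2\lambda m_c .$$

The last inequality of Proposition 1 therefore gives $|\nabla\psi_c(u)|\le\beta_1(u)m_c$ with

$$\sum_u\beta_1(u)\le2\eta\lambda+C\frac{\Gamma M\omega^2}{w}+CM\omega\lambda\le C(\eta+\Gamma M\omega)\lambda .$$

By (3), the $j$th difference of (C) is at most $C\sum_u\beta_j(u)f_t$. Adding the three terms proves the claim. $\Box$

We now fix the constants. Take $\eta=1/(8C_0)$, which determines $\Gamma$ and $w_0$. Then set, in this order,

$$M=32C_0^2\Gamma,\qquad p=\frac1{12\Gamma M},\qquad \omega=\frac p{2C_0},\qquad D=\max(\Gamma\omega^{-4},w_0/\omega).$$

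**Proposition 3.** Let $f^+=\{f-(1-p)g\}/p$. Then $(f^+,s^+)$ is regular at rate $\kappa^+$.

*Proof of Proposition 3.* We have $f^+=f+(1-p)e/p$, so Proposition 2 gives $f/2\le f^+\le3f/2$. Put $\lambda^+=\kappa^+/D$, so that $\lambda=2p\lambda^+$. Using Proposition 2 again, together with $f\le2f^+$,

$$|\nabla f^+|\le\big(4p+\tfrac12+2\Gamma Mp\big)\lambda^+f^+\le\lambda^+f^+,$$

$$|\nabla^2f^+|\le\big(8p^2+\tfrac12+8C_0p\big)M(\lambda^+)^2f^+\le M(\lambda^+)^2f^+ .$$

The sequence $s^+$ is $\lambda$-smooth and hence $\lambda^+$-smooth. It also satisfies

$$s_t^+\le(\kappa^++3\kappa)\operatorname{Out}f_{t-1}\le4\kappa^+\operatorname{Out}f^+_{t-1}.$$

Finally, both $f$ and $g$ solve $\operatorname{In}x_t=s_t^++(1-\kappa^+)\operatorname{Out}x_{t-1}$. For $f$ this is (1). For $g$, apply (F1) to (2) and separate the terms with $n=0$. Hence their affine combination $f^+$ solves it too. $\Box$

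*Completion of the proof of Lemma 1.* We use induction on the number of divisions by $2p$ needed to bring $\kappa$ above $p$.

If $\kappa>p$, use the rule of $f_t$ in period $t$, and cut at every period. Iterating (1) with (F2) shows that this realizes $(f,s)$. The cost is $1/\kappa<1/p$.

Now let $\kappa\le p$. By Proposition 3 and induction, $(f^+,s^+)$ has a realization of cost at most $1/p$. Define a *mixed schedule* started at $u$ as follows. With probability $1-p$, hold the rule of $f_{u-\xi}$ forever, where $\xi\sim\varphi$. With probability $p$, use the schedule for $(f^+,s^+)$. Let $\mathcal G_{u,t}$ denote its operators from Definition 2. Its cost at rate $\kappa^+$ is at most $2$. By (2) and $f=(1-p)g+pf^+$,

$$f_t=\sum_{u\le t}(1-\kappa^+)^{t-u}\mathcal G_{u,t}\{s_u+(\kappa^+-\kappa)\operatorname{Out}f_{u-1}\}. \tag{6}$$

The required schedule starts a mixed schedule at $u$. At each later period, with probability $\zeta=(\kappa^+-\kappa)/(1-\kappa)$, it restarts with an independent one. Conditioning on the last restart gives

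$$\mathcal K_{u,t}=(1-\zeta)^{t-u}\mathcal G_{u,t}+\sum_{u<i\le t}\zeta(1-\zeta)^{t-i}\mathcal G_{i,t}\operatorname{Out}\mathcal K_{u,i-1}.$$

Since $(1-\kappa)(1-\zeta)=1-\kappa^+$, the bounded sequence $\tilde f_t=\sum_{u\le t}(1-\kappa)^{t-u}\mathcal K_{u,t}s_u$ also solves (6). By (F1),

$$\sup_t\|\operatorname{Out}(\tilde f_t-f_t)\|\le\frac{\kappa^+-\kappa}{\kappa^+}\sup_t\|\operatorname{Out}(\tilde f_t-f_t)\| .$$

So this supremum is zero, and (6) gives $\tilde f=f$.

The same conditioning shows that the cost equals that of the mixed schedule multiplied by $1+\zeta(1-\kappa)/\kappa=1/(2p)$. It is therefore at most $1/p$. The law of the cuts involves only $\kappa$. $\Box$

## Proof of Theorem 1

Let $\kappa=p/W$, $\lambda=\kappa/D$ and $\alpha(u)=\Pr(U=u)\propto\operatorname{sech}(\lambda u/2)$. The first two derivatives of $\operatorname{sech}$ are bounded in absolute value by $\operatorname{sech}$. Hence $|\nabla\alpha|\le\lambda\alpha$ and $|\nabla^2\alpha|\le\lambda^2\alpha$. From $e^{-|x|}\le\operatorname{sech}x\le2e^{-|x|}$, we also get $E|U|\le4/\lambda$.

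The flow of $\pi$ is $f_t=\sum_u\alpha(u)f^0_{t-u}$, where $f^0$ is its flow with entry in period $0$. So $f$ is $\lambda$-smooth. With $s_t=\kappa\operatorname{Out}f_{t-1}$, the pair $(f,s)$ is regular at rate $\kappa$. Step 3 of the algorithm starts an independent schedule from Lemma 1 at each period with probability $\kappa$.

*Number of cut points.* Condition on the last start at or before a given period. The probability that this period is a cut is then $\kappa$ times the cost, which is at most $1/W$. The cuts are independent of $(U,N)$, and $EN(\tau)=W^2$. So the expected number of cut points in $(0,\tau)$ is at most $W$.

*Equality of flows.* Let $\tilde f$ be the flow of $\tilde\pi$, averaged over all draws. Conditioning on the last start gives

$$\tilde f_t=\sum_{u\le t}\kappa(1-\kappa)^{t-u}\mathcal K_{u,t}\operatorname{Out}\tilde f_{u-1}.$$

By Lemma 1, $f$ satisfies the same equation. Thus $d_t=\|\operatorname{Out}(\tilde f_t-f_t)\|$ obeys $d_t\le\sup_{i<t}d_i$. By induction, $d_t\le\sup_{i\le t_0}d_i$ for all $t_0<t$.

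Before entry the regime has no effect, so $d_i\le2\Pr(U\le i)$. Letting $t_0\to-\infty$ gives $d_t=0$, and hence $\tilde f=f$.

*Survival curves.* The flow determines the law of the failure period $U+N(T)$. Let $T'$ be $\{U+N(T)\}/\rho$ clipped to $[0,\tau]$. Then $T'$ has the same law under $\pi$ and under the averaged $\tilde\pi$. Under either regime,

$$|T'-T\wedge\tau|\le|U|/\rho+\sup_{b\le\tau}|N(b)/\rho-b| .$$

By Doob's inequality, the right side has mean at most $(4D/p+2)\tau/W$. The integrated distance between the survival curves of two variables is at most their mean absolute difference. The first bound follows with $C=8D/p+4$.

*Values.* Let $\tau'$ be the first time $b\ge0$ at which $U+N(b)\ge W^2$. The $W^2$th jump time of $N$ has mean $\tau$ and standard deviation $\tau/W$. Hence $E|\tau'-\tau|\le E|U|/\rho+\tau/W$.

Suppose that visit $k$ starts in period $t<W^2$. Then $\tau'-B_k$ has the gamma law with shape $W^2-t$ and rate $\rho$, independently of the past and of $X_k$. Therefore

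$$E\int_0^{\tau'}R(b)\,db=E\sum_kr(H_k,A_k)\{X_k\wedge(\tau'-B_k)_+\}$$

depends on the regime only through its flow. Under either regime, it differs from the value by at most $E|\tau'-\tau|$. This proves the second bound. $\Box$

## Proof of Theorem 2 and Corollary 1

For $W=1$, the loss is at most $\tau$. For $W\ge2$, apply Theorem 1 to an optimal regime, with $\lfloor W/2\rfloor\ge W/3$ in place of $W$. By Markov's inequality, there are fewer than $W$ interior cut points with probability at least $1/2$. This event does not involve the model. The loss $\mathcal V^*-\mathcal V(\tilde\pi)$ is nonnegative for every draw, so conditioning on this event at most doubles its mean. This proves Theorem 2.

For Corollary 1, we use a purification argument in the tradition of Dvoretzky, Wald and Wolfowitz (1951). Fix the strata, and sum over the possible treatments and strata of the visits that start before $\tau$. The value is then a finite sum of terms

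$$\int G(h_1,\dots,h_k)\prod_{i=1}^kq_{l_i}(a_i\mid h_i)\,d\mu^{\otimes k},$$

where $G\in L^1(\mu^{\otimes k})$ does not depend on the rules.

Take refining finite partitions that generate the Borel sets of $\mathcal H$. Since $\mu$ is nonatomic, each cell can be split into parts, one for each $a$, of measure $\int_{\text{cell}}q_l(a\mid h)\,d\mu$. Assigning treatment $a$ on its part gives deterministic rules that converge weak-$*$ in $L^\infty(\mu)$ to $q_l$.

Each displayed integral converges when $G$ is a product of functions of one variable. It converges for every $G$ because sums of such products are dense in $L^1$. So deterministic rules come within $\tau/W$ of the value in Theorem 2. $\Box$

## Proof of Theorem 3

Choose $L=2^m$ with $4W\le L<8W$. Put $d=\tau/(2L)$ and $y_i=\tau-id\in[\tau/2,\tau)$ for $i=1,\dots,L$.

The first visit has length $(i-\frac12)d$, where $i$ is uniform on $\{1,\dots,L\}$. It is followed by $m$ visits of length $d/(2m)$. During these, the summary records only the treatments given since the first visit ended. The $m$ treatments form the binary code of an index $j\in\{1,\dots,L\}$.

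At time $id$, the patient fails with probability $1-\{\tau/(2y_j)\}^{1/2}$. Otherwise, there is one last visit of length $y_j$, which ends in failure. Given $i$ and $j$, the truncated mean survival time is

$$id+\{\tau/(2y_j)\}^{1/2}\min(y_i,y_j).$$

This is maximized by $j=i$, which a regime with the exact clock can choose. Any other $j$ loses

$$\sqrt{\tau/2}\,\min\big(1,\sqrt{y_i/y_j}\big)\,\big|\sqrt{y_i}-\sqrt{y_j}\big|\ge|y_i-y_j|/4\ge d/4 .$$

The decisions for a given $i$ are made in the window $[(i-\frac12)d,id)$. These windows are disjoint, so at most $W-1$ of them are divided by cut points. For all windows inside one stratum, the law of $j$ is the same. Their probabilities $\Pr(j=i\mid i)$ therefore sum to at most $1$.

It follows that $\Pr(j=i)\le2W/L\le1/2$. The loss is at least $d/8\ge\tau/(128W)$. $\Box$

## Proof of Theorem 4

In each stratum we hold a rule that is optimal for a shifted clock. The shift is chosen with a quadratic penalty, as in the aiming method of Clarke et al. (1997), but once for the whole population.

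Let $\ell=(\sum_l\delta_l^2)^{1/2}$. Let $\sigma(b)$ equal $1$ for $b\le\tau-\ell/2$, equal $0$ for $b\ge\tau+\ell/2$, and be linear in between. Define

$$Y(z)=\int_0^\infty R(b)\sigma(b+z)\,db .$$

For every trajectory, $Y$ is $1$-Lipschitz, its derivative is $(1/\ell)$-Lipschitz, and $|Y(0)-\int_0^\tau R|\le\ell/8$.

Let $\Phi_k(z)$ be the largest conditional mean of $Y(z)$ over all continuations, given the record just before $A_k$ is chosen. After failure, put $\Phi_k=Y$. Then $\Phi_k$ is $1$-Lipschitz and $\Phi_k(z)+z^2/(2\ell)$ is convex. Primes denote right derivatives.

By Assumptions 1–2 and backwards recursion, there are deterministic rules $q^y$, $y\in\mathbb R$, such that $A_k=q^{B_k+z}(H_k)$ is optimal for $Y(z)$. Under this treatment, the conditional mean of $\Phi_{k+1}$ is at most $\Phi_k$ everywhere, with equality at $z$. Writing $E_k$ for this conditional expectation, we obtain

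$$E_k\Phi_{k+1}(z)=\Phi_k(z),\qquad E_k\Phi'_{k+1}(z)\le\Phi_k'(z). \tag{7}$$

We choose the rules in order. Let $k(l)$ be the first index with $B_k\ge b_l$ or $H_k=\dagger$, and put

$$V_l(z)=E\Phi_{k(l)}(z),\qquad \Psi_l=\max_z\{V_l(z)-z^2/(2\ell)\}.$$

These depend only on the first $l$ rules. Let $z^*$ attain $\Psi_{l-1}$, so that $V_{l-1}'(z^*)\le z^*/\ell$. Put $z^\circ=z^*-\delta_l$, and use the rule $q^{b_l+z^\circ}$ in stratum $l$. For $z\ge z^\circ$, define

$$G_k(z)=\Phi_k(z)-(z-z^\circ)\Phi'_k(z)-(z-z^\circ)^2/(2\ell).$$

This is the height at $z^\circ$ of the tangent at $z$ to the convex function $\Phi_k(\cdot)+(\cdot-z^\circ)^2/(2\ell)$. So $G_k$ is nonincreasing, and $G_k(z^\circ)=\Phi_k(z^\circ)$.

A visit in stratum $l$ receives the treatment that is optimal for the shift $z_k=b_l+z^\circ-B_k\in(z^\circ,z^*]$. These shifts decrease with $k$. Set $z_{k(l)}=z^\circ$. By (7) and monotonicity, $G_k(z_k)$ is a submartingale between the bounded stopping times $k(l-1)$ and $k(l)$. Hence

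$$V_l(z^\circ)\ge EG_{k(l-1)}(z^*)\ge V_{l-1}(z^*)-\delta_lz^*/\ell-\delta_l^2/(2\ell).$$

Subtracting $(z^\circ)^2/(2\ell)$ gives $\Psi_l\ge\Psi_{l-1}-\delta_l^2/\ell$. Summing over $l$,

$$\Psi_W\ge V_0(0)-\ell\ge\mathcal V^*-9\ell/8 .$$

At index $k(W)$, the integral $\int_0^\tau R$ is already determined. Therefore $V_W(z)\le\mathcal V(\pi)+\ell/8+|z|$, which gives $\Psi_W\le\mathcal V(\pi)+5\ell/8$. Combining the two bounds yields $\mathcal V^*-\mathcal V(\pi)\le7\ell/4$. $\Box$
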